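# Learning When to Forecast from Stale Rewards: Tight Regret for Social-Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Social-Forecast algorithm of Xu, van der Schaar, Liu and Li decides, at each of $N$ ages of a video, whether to forecast its popularity or to wait. It scores waiting by the plain average of rewards collected under its own earlier policies. We ask what this staleness costs when all ages learn at once. For Markov contexts with $M$ values per age and a fixed number of popularity levels, we prove that the complete policy has regret $O(N\sqrt{MK})$ after $K$ videos. The bound has no logarithmic factor and needs no assumption on reward gaps or context probabilities. We prove a matching lower bound, which persists for the original accuracy–timeliness reward. In contrast, averaging estimated values instead of realized rewards can keep the regret linear for $2^{\Omega(N)}$ videos. The proof rests on an energy inequality, by which the regret that one age incurs reduces the error it can pass to earlier ages.

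## I. Introduction

A popularity forecast is worth more when it comes early and is more accurate when it comes late. Social-Forecast [1] learns this tradeoff with a simple rule. For every age and context, it keeps the sample mean of the reward of each action and plays the action with the largest mean. Forecasts do not affect propagation, so every action can be updated after every video. These are called *virtual updates*.

One action is unlike the others. The reward of Wait is whatever the later ages went on to collect, and those ages are still learning. Its sample mean therefore mixes the returns of all past policies, with equal weights.

The regret theorem in [1] avoids this difficulty by treating one age with the other ages' policies fixed. For the complete policy, [1] gives an informal backward induction without a rate. The rate matters, because the experiments in [1] use $N=100$, and equal-weight averaging is a known cause of exponentially slow reinforcement learning.

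We ask: **does the error of stale averaging multiply from age to age, or does it only add up?** We show that it adds up.

- We bound the regret of the complete policy by $O(N\sqrt{MK})$. The last policy, and not only the average one, has expected suboptimality $O(N\sqrt{M/K})$.
- We show that this regret bound is tight for the algorithm, up to a constant factor.
- We show that the use of realized rewards is essential. The corresponding Q-learning rule can take exponentially many videos.
- For continuous contexts that contain the history, we bound the regret of the complete policy with a smaller exponent of $K$ than the single-age worst-case bound of [1].

The results concern a fixed partition of the contexts, or one refined at all ages simultaneously. We do not analyze the cell-by-cell splitting schedule of [1].

Section II reviews earlier work and Section III gives the model. Section IV shows the exponential failure, Section V states the main results, and Section VI concludes. The two theorems are proved in the Appendix.

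## II. Related Works

### A. Timely Prediction and Optimal Stopping

The closest work is [1]. The same tradeoff is studied as early classification of time series [2]. Estimating the value of waiting from realized rewards is the principle of the Longstaff–Schwartz method [3], analyzed statistically in [4]. That method works in batch and finishes the later ages first, so its targets are never stale. Our use of a mean-square norm weighted by the context distribution follows [5].

### B. Learning from Stale Averages

Social-Forecast is a form of Monte Carlo control. Almost sure convergence of such methods is known for synchronous updates in discounted problems [6] and for feed-forward problems [7]. The finite-sample analysis in [8] concerns a modified method that evaluates each policy on fresh episodes.

Q-learning with step size $1/k$ can be exponentially slow in the effective horizon [9]. The polynomial regret bound of [10] uses step size $(N+1)/(N+k)$, which forgets old targets. We know of no earlier regret bound polynomial in $N$ for the greedy, equal-weight rule studied here.

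We use two standard tools. One is the decomposition of regret into local regrets [11], [12]. The other is that Follow-the-Leader incurs regret only when its leader changes [13]. These do not suffice, since an adaptive reward sequence can force linear regret on Follow-the-Leader. The new step, in Lemmas 3 and 4, limits how far the later ages can act as such an adversary.

| Work | Treatment of old targets | Guarantee |
|---|---|---|
| [1] | Equal weights | Regret of one age, others fixed |
| [6], [7] | Running averages | Asymptotic convergence |
| [4], [8] | Fresh policy evaluation | Finite-sample bounds |
| [10] | Down-weighted | Polynomial regret |
| This paper | Equal weights | Tight regret, all ages learning |

## III. System Model

### A. Contexts and Rewards

A video consists of contexts $x_1,\dots,x_N$, revealed one per age, and a final status $s$ in a finite set $\mathcal S$. Videos are independent and identically distributed. Until Section V-C, the contexts take finitely many values.

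**Assumption (Markov).** The sequence $x_1,\dots,x_N,s$ is a Markov chain, possibly time-inhomogeneous.

This holds automatically when each context contains the previous ones, as in Fig. 2 of [1]. We call such contexts *nested*.

At age $n$, the action $a_n$ is a forecast in $\mathcal S$ or, if $n<N$, Wait. The age-$n$ reward is
$$
r_n=\begin{cases}U(a_n,s,n),&a_n\in\mathcal S,\\ r_{n+1},&a_n=\text{Wait},\end{cases}
$$
and the video earns $r_1$. We normalize $U$ to $[0,1]$. Two examples below use the reward
$$
U(a,s,n)=\mathbf 1\{a=s\}+\lambda(N-n) \tag{1}
$$
of [1], with $\lambda N\le2$. Rescaling it affects only constants.

### B. Policies

A *node* is a pair $z=(n,x)$ with $p_z=\Pr(x_n=x)>0$. Let $Z$ be the number of nodes and $P(z'|z)$ the transition probabilities. A policy $\pi$ assigns an action to each node. Its action values and node values are
$$
\mu_z(a)=\mathbb E[U(a,s,n)\mid x_n=x],\qquad
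\mu_z^\pi(\text{Wait})=\sum_{z'}P(z'|z)V^\pi_{z'},\qquad
V_z^\pi=\mu_z^\pi(\pi(z)),
$$
where $\mu_z^\pi(a)=\mu_z(a)$ for $a\in\mathcal S$. Its expected reward is $V(\pi)$.

Fix an optimal policy $\pi^{opt}$. Let $\tau$ be the age at which it forecasts, and put $\bar\tau=\mathbb E\tau\le N$.

### C. The Algorithm

Superscripts index videos. After $k$ videos, node $z=(n,x)$ holds the scores
$$
T_{z,a}(k)=\sum_{j\le k}\mathbf 1\{x_n^j=x\}\,U(a,s^j,n),\qquad
T_{z,\text{Wait}}(k)=\sum_{j\le k}\mathbf 1\{x_n^j=x\}\,r_{n+1}^j .
$$

**Algorithm 1 (Social-Forecast on a fixed partition).** For $k=0,1,2,\dots$:

1. Let $\pi^k(z)$ maximize $T_{z,a}(k)$ over the available actions. Break ties by one fixed order of the actions.
2. Apply $\pi^k$ to video $k+1$ at every age, including the ages after its first forecast.
3. Observe $s^{k+1}$, compute every $r_n^{k+1}$, and update all scores.

All actions at a node have the same number of samples, so maximizing scores is the same as maximizing sample means. The regret is
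$$
R(K)=\sum_{k=0}^{K-1}\mathbb E\big[V(\pi^{opt})-V(\pi^k)\big].
$$

Throughout, $\Gamma=\log(2|\mathcal S|)$ and $u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Remark.* The Markov assumption cannot simply be dropped. Take $N=2$ and $s\in\{+,-\}$. With probability $2/5$, let $(x_1,x_2,s)=(A,-,+)$. Otherwise let $x_1=B$, let $s$ be fair, and let $x_2=s$. Forecasting $+$ at $A$, waiting at $B$ and then following $x_2$ is always correct. But age 2 eventually forecasts $+$ in both contexts, so the algorithm's limiting accuracy is at most $0.7$. Under (1), its regret is linear whenever $\lambda<1/2$.

## IV. Why Is Staleness Dangerous?

The average of $j^{-1/2}$ over $j\le k$ is about $2k^{-1/2}$. This suggests that each age could double the error of the next one. Exponential deterioration does occur for a close relative of Algorithm 1, through the mechanism known for Q-learning [9], [10].

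The *bootstrapped variant* updates the ages in the order $N,\dots,1$. In the score of Wait, it replaces $r_{n+1}^k$ by the largest sample mean at the visited node of age $n+1$.

**Proposition 1.** *Take one context per age, a fair binary status, and reward (1) with $\lambda=1/(8N)$. The bootstrapped variant has regret at least $(K-17)/24$ for every $K\le2^{N/2-3}$.*

*Proof.* Let $v_n(k)$ be the largest sample mean at age $n$, and let $w_n(k)$ be the sample mean of Wait. Then
$$v_n(k)\ge w_n(k)=\frac1k\sum_{j\le k}v_{n+1}(j),\qquad v_N\ge0,\qquad v_N(1)=1.$$
Let $j_0=k$, and draw $j_{i+1}$ uniformly from $\{1,\dots,j_i\}$. Since $\mathbb E(j_i-1)=(k-1)2^{-i}$,
$$
w_n(k)\ge\Pr(j_{N-n}=1)\ge1-k2^{-(N-n)}\ge 7/8
$$
for $n\le N/2$ and $1\le k\le K$.

Both forecasts have sample mean below $7/8$ unless one status has frequency at least $3/4$. That event has probability at most $2e^{-k/8}$. Outside it, the variant waits at every age $n\le N/2$ and loses at least $\lambda\lfloor N/2\rfloor\ge1/24$. Finally, $1+\sum_{k\ge1}2e^{-k/8}\le17$. ∎

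## V. Learning the Complete Policy

### A. Regret Bound

**Theorem 1.** *Under the Markov assumption, Algorithm 1 satisfies, for every $K\ge1$,*
$$
R(K)\le C\sqrt{\bar\tau ZK\Gamma},\qquad
V(\pi^{opt})-\mathbb EV(\pi^K)\le C\sqrt{\bar\tau Z\Gamma/K}.
$$
*In particular, with at most $M$ contexts per age, $R(K)\le CN\sqrt{MK\Gamma}$.*

*Proof.* See Appendix A. ∎

The idea is as follows. A node accumulates regret beyond sampling noise only if Wait leads while its score overstates the value of the current later policies. However, a node passes back the rewards it actually collected, and these equal its leading score *minus its own regret*. Regret therefore uses up the overstatement that causes it. The total supply of overstatement is bounded, because the sampling errors of different ages add in mean square. Bootstrapping passes back the leading mean itself and lacks this subtraction.

The proof is unchanged if the age-$n$ forecast reward also depends on $x_n$. Theorem 1 thus covers finite-horizon optimal stopping of any finite Markov chain with rewards in $[0,1]$.

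### B. Tightness

**Theorem 2.** *Let $|\mathcal S|=2$, $N\ge2$ and $K\ge N^2M$.*

*(a) There is an instance with nested contexts, $M$ per age, on which Algorithm 1 has $R(K)\ge cN\sqrt{MK}$.*

*(b) Suppose also that $N\ge C$ and $M\ge C\log K$. For every $0<\lambda\le2/N$, the same bound holds on a Markov instance with $M$ contexts per age at most and reward (1).*

*Proof.* See Appendix B. ∎

The worst-case regret of Algorithm 1 for binary forecasts is therefore $\Theta(N\sqrt{MK})$ whenever $K\ge N^2M$.

This is a statement about the algorithm, not a minimax rate. Exponential weights over all policies has regret $O(\sqrt{NMK})$ [14], but its direct implementation keeps exponentially many weights. Algorithm 1 does $O(N|\mathcal S|)$ work per video and loses a factor $\sqrt N$ relative to that bound.

### C. Continuous Contexts

Let $x_n\in[0,1]^{d_n}$, with $x_{n-1}$ forming the first coordinates of $x_n$, and put $d=d_N$. We need the smoothness condition of [1] only when the later ages act optimally. That is, each optimal action value satisfies
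$$|\mu_n^{opt}(x|a)-\mu_n^{opt}(x'|a)|\le L\|x-x'\|_\infty^\alpha .$$

In epoch $i=0,1,\dots$, run Algorithm 1 afresh on hypercubes of side $2^{-i}$, for $\lceil N^22^{(d+2\alpha)i}\rceil$ videos.

**Corollary 1.** *For every context distribution satisfying these conditions,*
$$
R(K)=O\Big(N^{\frac{2\alpha}{d+2\alpha}}K^{\frac{d+\alpha}{d+2\alpha}}\Big),
$$
*with a constant depending only on $d,\alpha,L$ and $|\mathcal S|$.*

*Proof.* The hypercube at age $n$ determines the earlier ones, so Theorem 1 applies within each epoch.

Define a policy on hypercubes as follows. If $\pi^{opt}$ forecasts at some point of the hypercube, issue one such forecast. Otherwise wait. This policy waits only where waiting is optimal. Its whole loss is therefore incurred at the moment it forecasts, and smoothness bounds that loss by $2L2^{-i\alpha}$.

Since $Z\le N2^{di}$, epoch $i$ contributes $O(N^22^{(d+\alpha)i})$ regret. Summing the geometric series proves the claim for $K\ge N^2$. For smaller $K$, use $R(K)\le K$. ∎

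The exponent is $1-\alpha/(d+2\alpha)$, the usual one for single-stage nonparametric classification without a margin condition [15]. The single-age worst-case exponent in [1] is $1-\alpha/(d+p)$ with $p>3\alpha$.

## VI. Conclusions and Future Work

Virtual updates learn all ages simultaneously, at a cost linear in the number of ages. No exploration or tuned step size is needed, provided the score of Wait averages realized rewards.

Two questions remain. Our energy inequality compares scores accumulated over the same videos, so it does not cover cells that restart at different times. The proof also uses the fact that each node has only one stale action. It does not cover a forecaster with several ways of waiting, such as a choice of which features to monitor.

## Appendix A: Proof of Theorem 1

For $z=(n,x)$, define the collected reward, the local regret and the sampling error:
$$
H_z(k)=\sum_{j\le k}\mathbf 1\{x_n^j=x\}r_n^j,\qquad
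\ell_z(k)=\frac{\max_aT_{z,a}(k)-H_z(k)}{p_z},
$$
$$
\nu_z(k)=\max_{a\in\mathcal S}\Big|\frac{T_{z,a}(k)}{p_z}-k\mu_z(a)\Big| .
$$

Condition on $z$ having $t$ visits. Hoeffding's inequality and a union bound show that $\max_{a\in\mathcal S}(T_{z,a}(k)-t\mu_z(a))^2$ has mean at most $Ct\Gamma$. The visit count has mean $kp_z$ and variance at most $kp_z$. Hence
$$
p_z\,\mathbb E\nu_z(k)^2\le Ck\Gamma. \tag{2}
$$

**Lemma 1.** *We have $\ell_z(0)=0$ and $0\le\ell_z(k+1)-\ell_z(k)\le1/p_z$. The increment is zero unless $\pi^{k+1}(z)\ne\pi^k(z)$.*

*Proof.* Let $a=\pi^k(z)$. The increments of $H_z$ and $T_{z,a}$ are equal, and $T_{z,a}(k)$ is maximal. Thus
$$p_z\big(\ell_z(k+1)-\ell_z(k)\big)=\max_bT_{z,b}(k+1)-T_{z,a}(k+1).$$
Every score increases by an amount in $[0,1]$, which gives the claims. ∎

**Lemma 2.** $R(K)\le\big(\bar\tau\sum_zp_z\,\mathbb E\ell_z(K)^2\big)^{1/2}$.

*Proof.* Let $q_z=\Pr(x_n=x,\ \tau\ge n)$. Then $q_z\le p_z$ and $\sum_zq_z=\bar\tau$. Telescoping $V^\pi$ along a video handled by $\pi^{opt}$ gives
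$$
V(\pi^{opt})-V(\pi)=\sum_zq_z\big[\mu_z^\pi(\pi^{opt}(z))-V_z^\pi\big].
$$
Video $k+1$ is independent of $\pi^k$, so
$$
\sum_{k=0}^{K-1}\mathbb E\big[\mu_z^{\pi^k}(\pi^{opt}(z))-V_z^{\pi^k}\big]
=\frac{\mathbb E[T_{z,\pi^{opt}(z)}(K)-H_z(K)]}{p_z}\le\mathbb E\ell_z(K).
$$
Therefore $R(K)\le\sum_zq_z\mathbb E\ell_z(K)$. Apply the Cauchy–Schwarz inequality. ∎

We next measure how much the past overstates the present. Put
$$
Y_z(k)=\frac{T_{z,\text{Wait}}(k)}{p_z}-k\mu_z^{\pi^k}(\text{Wait}),\qquad
F_z(k)=\frac{H_z(k)}{p_z}-kV_z^{\pi^k},
$$
with $Y_z=0$ at age $N$. Let
$$
W_z(k)=\mathbf 1\{\pi^k(z)=\text{Wait}\}\,Y_z(k)_+,\qquad
D_z(k)=W_z(k)\min\{W_z(k),\ell_z(k)\}.
$$
The *energy* at age $n$ is
$$\mathcal E_n(k)=\sum_{z\text{ of age }n}p_z\,\mathbb E\big[F_z(k)_+^2\big],\qquad \mathcal E_{N+1}(k)=0.$$

**Lemma 3 (energy inequality).** *For every $k$,*
$$\mathcal E_1(k)+\sum_zp_z\,\mathbb ED_z(k)\le CkZ\Gamma.$$

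*Proof.* Fix $k$ and omit it from the notation.

*Step 1: dissipation at a node.* If $\pi^k(z)$ is a forecast, then $F_z\le\nu_z-\ell_z\le\nu_z$ and $D_z=0$. If it is Wait, then $F_z=Y_z-\ell_z$, and so
$$(F_z)_+^2\le W_z\big(W_z-\min\{W_z,\ell_z\}\big)=W_z^2-D_z.$$
In both cases,
$$
(F_z)_+^2+D_z\le(Y_z)_+^2+\nu_z^2. \tag{3}
$$

*Step 2: transfer between ages.* Let $z=(n,x)$ with $n<N$. Let $\mathcal G$ be generated by $(x_{n+1}^j,\dots,x_N^j,s^j)_{j\le k}$. The later ages are updated whatever the earlier ages do. Their scores, their policies and all the rewards $r_{n+1}^j$ are therefore $\mathcal G$-measurable.

Given $\mathcal G$, the contexts $x_n^1,\dots,x_n^k$ are independent. If video $j$ visits $z'$ at age $n+1$, the Markov property gives
$$\Pr(x_n^j=x\mid\mathcal G)=p_zP(z'|z)/p_{z'}.$$
Consequently,
$$
\mathbb E[Y_z\mid\mathcal G]=\sum_{z'}P(z'|z)F_{z'},\qquad
\mathbb E\operatorname{Var}(Y_z\mid\mathcal G)\le k/p_z .
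$$

Apply $(u+v)_+^2\le u_+^2+2u_+v+v^2$ with $u=\mathbb E[Y_z|\mathcal G]$ and $v=Y_z-u$. The middle term has mean zero. By Jensen's inequality,
$$
p_z\,\mathbb E(Y_z)_+^2\le\sum_{z'}p_zP(z'|z)\,\mathbb E(F_{z'})_+^2+k. \tag{4}
$$

*Step 3: summation.* Sum (3) and (4) over the nodes of age $n$, using (2) and $\sum_zp_zP(z'|z)=p_{z'}$. If there are $Z_n$ such nodes, then
$$
\mathcal E_n+\sum_{z\text{ of age }n}p_z\,\mathbb ED_z\le\mathcal E_{n+1}+CkZ_n\Gamma .
$$
For $n=N$ this follows from (2) and (3) alone. The sum over $n$ telescopes. ∎

The last lemma shows that a large local regret requires a large dissipation. Define
$$\Psi_z=\sum_{j=1}^K\sqrt{K/j}\;\frac{D_z(j)}j .$$

**Lemma 4.** *There is a random variable $\Xi_z\ge0$ with $p_z\mathbb E\Xi_z^2\le CK\Gamma$ such that*
$$\ell_z(K)\le2\Xi_z+4\sqrt{\Psi_z}.$$

*Proof.* Omit $z$ from the notation. Let $\iota=1/p$ if one of the first $K$ videos visits the node, and $\iota=0$ otherwise. Then $\mathbb E\iota^2\le K/p$, and every increment of $\ell$ up to time $K$ is at most $\iota$. The process
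$$G(k)=H(k)/p-\sum_{j=0}^{k-1}V^{\pi^j}$$
is a martingale with $\mathbb EG(K)^2\le K/p$. Set
$$
\Xi=3\iota+2\max_{k\le K}\nu(k)+2\max_{k\le K}|G(k)|+2\sum_{j=1}^K\frac{\nu(j)}j .
$$
The process $\nu$ is a nonnegative submartingale. Doob's inequality, Minkowski's inequality and (2) give the stated bound on $\mathbb E\Xi^2$.

*Step 1: loss against the best forecast.* Let $\mu^*=\max_{a\in\mathcal S}\mu(a)$. At time $j\ge1$, the leading score divided by $p$ is at least $j\mu^*-\nu(j)$. It is at most $jV^{\pi^j}+\nu(j)$ if a forecast leads, and at most $jV^{\pi^j}+W(j)$ if Wait leads. Thus
$$
\mu^*-V^{\pi^j}\le\frac{2\nu(j)+W(j)}j . \tag{5}
$$

*Step 2: growth of the local regret.* Let $\Lambda=\ell(K)$, which we may assume is positive. Let $k\ge1$ be the first time with $\ell(k)\ge\Lambda/4$. Then $\ell(k)\le\Lambda/4+\iota$. We claim that
$$
\tfrac34\Lambda\le\Xi+\sum_{j=k}^K\frac{W(j)}j . \tag{6}
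$$

If Wait leads throughout $[k,K]$, then $\ell(K)=\ell(k)$ by Lemma 1, and (6) follows. Otherwise, let $k_1$ and $k_2$ be the first and last times in $[k,K]$ at which a forecast leads. By Lemma 1,
$$\ell(k_1)-\ell(k)\le\iota,\qquad \ell(K)-\ell(k_2)\le\iota.$$
At each time $k_i$, the leading score divided by $p$ is within $\nu(k_i)$ of $k_i\mu^*$. Hence
$$
\ell(k_2)-\ell(k_1)\le\sum_{j=k_1}^{k_2-1}\big(\mu^*-V^{\pi^j}\big)+2\max_{j\le K}\nu(j)+2\max_{j\le K}|G(j)| .
$$
Together with (5), these bounds give (6).

*Step 3: charging the growth to dissipation.* Split the indices $j\in[k,K]$ into two groups.

If $W(j)\ge\ell(j)$, then $D(j)\ge W(j)\Lambda/4$. These indices contribute at most $4\Psi/\Lambda$ to the sum in (6).

If $W(j)<\ell(j)$, then $D(j)=W(j)^2$. By Cauchy–Schwarz, these indices contribute at most
$$
\sqrt\Psi\,\Big(\sum_{j\le K}(Kj)^{-1/2}\Big)^{1/2}\le\sqrt{2\Psi}.
$$

Thus $\frac34\Lambda\le\Xi+4\Psi/\Lambda+\sqrt{2\Psi}$. If $\Lambda\le4\sqrt\Psi$, we are done. Otherwise $4\Psi/\Lambda\le\sqrt\Psi$, and
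$$\Lambda\le\tfrac43\big(\Xi+(1+\sqrt2)\sqrt\Psi\big)\le2\Xi+4\sqrt\Psi.\qquad∎$$

*Proof of Theorem 1.* By Lemma 3,
$$\sum_zp_z\,\mathbb E\Psi_z\le CZ\Gamma\sum_{j\le K}\sqrt{K/j}\le CZK\Gamma.$$
Lemma 4 then gives $\sum_zp_z\mathbb E\ell_z(K)^2\le CZK\Gamma$, and Lemma 2 gives the regret bound.

For the last policy, observe that
$$\sum_{z\text{ of age }1}p_zF_z(K)=\sum_{j\le K}r_1^j-KV(\pi^K).$$
Taking expectations yields
$$
K\big(V(\pi^{opt})-\mathbb EV(\pi^K)\big)\le R(K)+\sqrt{\mathcal E_1(K)} .
$$
Lemma 3 and $\bar\tau\ge1$ complete the proof. ∎

## Appendix B: Proof of Theorem 2

In both instances, waiting one age gains $\varepsilon\asymp\sqrt{M/K}$. Each age fails to detect this gain, because the later ages also forecast too soon. The total loss per video is of order $N\varepsilon$.

### Part (a)

Let the context be uniform on $\{1,\dots,M\}$ and constant across ages. Let $s$ be fair and independent of it. Put $B=\lceil K/M\rceil\ge N^2$ and $\varepsilon=c_0/\sqrt B$, where $c_0\le1/8$ is a small constant. Take
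$$U(a,s,n)=\tfrac12\mathbf 1\{a=s\}+\varepsilon n .$$
Every policy has accuracy $1/2$, so a forecast at age $n$ costs $(N-n)\varepsilon$ in regret.

Fix a context and index its videos by $t$. Every age that forecasts uses the same majority rule, with the same default at ties. Let $e(t)$ count this rule's errors at ties among the first $t$ videos. The rule has exactly $e(t)$ fewer correct forecasts than the best constant forecast.

Consider the event
$$
e(1)=1,\qquad e(t)\ge4\varepsilon t\quad\text{for all }t\le B. \tag{7}
$$
On this event, suppose every age forecast on videos $2,\dots,t$. After video $t$, at every age below $N$, the score of Wait minus the best forecast score is at most
$$\varepsilon N+\varepsilon(t-1)-e(t)/2<0 .$$
By induction, every age forecasts on videos $2,\dots,B$.

We now bound the probability of (7). We have $\Pr(e(1)=1)=1/2$. Given this, the gaps between successive errors at ties are independent. Each is the sum of two first-passage times of a simple random walk to a neighbouring site, so $\Pr(\text{gap}>t)\le Ct^{-1/2}$. Truncating at $t$ and applying Markov's inequality, a sum of $i$ gaps reaches $t$ with probability at most $Ci/\sqrt t$.

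Suppose $e(t)<4\varepsilon t$ for some $t\le B$. Choose a power of two $i$ with $i\le e(t)<2i$. Then $i<4\varepsilon B$, and the first $2i$ gaps sum to at least $i/(4\varepsilon)$. The conditional probability of failure is therefore at most
$$\sum_{i=2^h<4\varepsilon B}C\sqrt{\varepsilon i}\le C\varepsilon\sqrt B\le\tfrac12$$
for small $c_0$. So (7) has probability at least $1/4$.

Independently of its statuses, the context receives at least $\lfloor K/M\rfloor\ge B-1$ videos with probability at least $1/2$. Since $B\ge4$, summing over contexts gives
$$R(K)\ge\tfrac18M(B-2)(N-1)\varepsilon\ge cN\sqrt{MK}.\qquad∎$$

### Part (b)

*The instance.* Put $m=M-2$, $\varepsilon=c_0\sqrt{m/K}\le c_0/N$ and $\rho=2(\lambda+\varepsilon)\le6/N$. The constant $c_0\le1$ is chosen below.

The status is fair, and a video starts *blank*. At each later age, a blank video reveals its status with probability $\rho$. From then on its context equals $s$. While it is blank, its contexts are uniform on $\{1,\dots,m\}$, independently of each other and of everything else. This is a Markov instance. For $N\ge12$, a video stays blank through age $N$ with probability at least $c_1=e^{-12}$.

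At a blank node of age $n$, both forecasts have value $g_n=\frac12+\lambda(N-n)$. For a given policy, let $f_n$ be the fraction of blank contexts at which it waits. The value of Wait is the same at all of them, and we write it as $g_n+h_n$. Then
$$
h_n\le\varepsilon+(1-\rho)f_{n+1}h_{n+1},\qquad f_N=h_N=0,
$$
with equality if the policy forecasts a revealed status at once. In particular, $h_n\le N\varepsilon$ for every policy, and $V(\pi^{opt})\ge g_1+c_1(N-1)\varepsilon$.

Call a policy *hasty* if $f_n\le31/32$ for all $n$. A hasty policy has $h_n\le32\varepsilon$. For large $N$, it is therefore suboptimal by at least $c_1N\varepsilon/2$.

We show that, with probability at least $1/2$, $\pi^k$ is hasty for all $k_0\le k\le K$. Here $k_0=C_0m$ for a large integer constant $C_0$. This proves the result, since $K\ge N^2M\ge2k_0$ for large $N$.

*One age and one time.* Fix $n<N$ and $k\in[k_0,K]$. Put
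$$d_j^a=r_{n+1}^j-U(a,s^j,n)\in[-3,3],\qquad J_x=\{j\le k:x_n^j\in\{x,\dots,m\}\}.$$
Let $\delta=\sqrt{c_1/128}$. For $x\le m/2$, call $x$ *regular* if
$$
|J_x|\ge c_1k/4\qquad\text{and}\qquad\sum_{j\in J_x}d_j^a\le\delta\sqrt{mk}\quad\text{for both }a .
$$

Condition on the statuses, the contexts of ages above $n$, and $J_1,\dots,J_x$. This determines every $d_j^a$ and whether $x$ is regular. Each $j\in J_x$ then has $x_n^j=x$ independently, with probability $1/(m-x+1)\in[1/m,2/m]$.

The two values of $d_j^a$ differ by $1$, so some forecast $a$ has $\sum_{j\in J_x}(d_j^a)^2\ge|J_x|/4$. For this $a$ and $z=(n,x)$, consider
$$T_{z,\text{Wait}}(k)-T_{z,a}(k)=\sum_{j\in J_x}d_j^a\,\mathbf 1\{x_n^j=x\}.$$
If $x$ is regular, this sum has conditional variance at least $c_1k/(32m)$. Its conditional mean is at most $2\delta\sqrt{k/m}$, which is at most one standard deviation. By the Berry–Esseen theorem, it is negative with conditional probability at least $1/8$, provided $C_0$ is large.

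Expose the contexts $x=1,\dots,\lfloor m/2\rfloor$ in turn. Azuma's inequality gives the following, except with probability $e^{-cm}$:

1. At least $m/32$ of these contexts are irregular or are assigned a forecast by $\pi^k$.

Now use the order in which the videos arrive. Given the earlier videos, $\mathbf 1\{j\in J_x\}d_j^a$ has mean at most $(h_n^{j-1})_+$, where $h_n^{j-1}$ refers to $\pi^{j-1}$. By the Chernoff and Azuma inequalities, for each $x\le m/2$ and each $a$, the following statements each fail with probability at most $e^{-cm}$:

2. $|J_x|\ge c_1k/4$.
3. $\sum_{j\in J_x}d_j^a\le\sum_{j=0}^{k-1}(h_n^j)_++\frac\delta2\sqrt{mk}$.

*Induction over time.* Across all $n,k,x,a$ there are at most $4NKm\le4K^2$ such statements. Since $M\ge C\log K$, they all hold with probability at least $1/2$. Work on this event.

Suppose $\pi^j$ is hasty for $k_0\le j<k$, which is vacuous when $k=k_0$. For every $n<N$,
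$$
\sum_{j=0}^{k-1}(h_n^j)_+\le k_0N\varepsilon+32k\varepsilon\le c_0(C_0+32)\sqrt{mk}\le\frac\delta2\sqrt{mk},
$$
once $c_0$ is small. Statements 2 and 3 make every $x\le m/2$ regular. Statement 1 then shows that $\pi^k$ is hasty, which completes the induction. ∎
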